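# CLOSED-FORM GRADIENT GENERATION IS MINIMAX OPTIMAL FOR FEDERATED LEARNING WITH UNRELIABLE UPLOADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the federated protocol of LOGIT, every client receives the model and computes in every round, but its upload may be lost. The known guarantee has an error floor caused by a learned gradient generator, and a staleness term of order $T^{-1/2}$. We show that both can be removed, and we determine the optimal rate. For an arbitrary and unknown pattern of losses, staleness enters our bound only at order $1/T$, through its average over clients and rounds. When $N$ clients upload independently with known probability $p$, the minimax squared gradient norm is, up to universal constants,

$$\sqrt{\frac{L\Delta\sigma_1^2}{NIT}}+\Big(\frac{L\Delta\sigma_1}{\sqrt{NIp}\,T}\Big)^{2/3}+\frac{L\Delta}{T}+\min\Big\{\frac{L\Delta}{\sqrt N\,pT},\Big(\frac{L\Delta\sigma_3}{NpT}\Big)^{2/3}\Big\}$$

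once $T$ passes an explicit threshold. Here $I$ is the number of local gradient calls per round, and $\sigma_1$ and $\sigma_3>0$ measure noise and heterogeneity. A linear, coordinatewise generator attains this rate. The lower bound holds for all randomized algorithms, with adaptive local steps and messages of any size.

## 1 INTRODUCTION

Federated learning (FL) often runs over links that lose client updates. When the clients hold different data, ignoring these updates biases training. The LOGIT paper (Anonymous) replaces each lost update by the output of a trained generator. Its main theorem bounds the average squared gradient norm by

$$\mathcal O\Big(\frac{\Delta}{\sqrt{IT}}+\frac{L(\sigma_1^2\bar p+\sigma_2^2(1-\bar p))}{N\sqrt{IT}}+\frac{L^2(\sigma_1^2+I\sigma_3^2)}{T}+\bar\epsilon^*+\sqrt{\frac{\bar\tau_{\max}(1-\bar p_{\min})}{T}}\Big).\tag{1}$$

Here $\bar\epsilon^*$ and $\sigma_2^2$ are the approximation error and variance of the generator, $\bar p$ and $\bar p_{\min}$ are averaged upload probabilities, and $\bar\tau_{\max}$ is the client average of the largest staleness. The bound does not tend to zero unless $\bar\epsilon^*$ does, and its proof assumes a statistical learning rate for the generator.

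We ask for the best rate achievable in the same protocol. A client whose upload fails has still done its computation, and it can summarize that work in its next message. We design such summaries, together with server rules that use them optimally.

**Contributions.**

- For every availability pattern, we remove the floor and all generator assumptions from (1). The staleness cost falls from order $\sqrt{\bar\tau_{\max}/T}$ to order $\bar\tau/T$, where $\bar\tau$ is the average staleness (Theorem 1).
- For independent uploads with known probabilities, we give a closed-form generator whose errors cancel across clients (Theorem 2).
- We prove matching lower bounds (Theorem 3). For equal probabilities they are tight jointly in $L,\Delta,\sigma_1,\sigma_3,N,I,p,T$, with no logarithmic loss. For unequal probabilities and unrestricted heterogeneity, they are tight within $\mathcal O(\log N)$.

## 2 RELATED WORK

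Write $V=\sigma_1^2/(NI)$, and let $\varepsilon$ be the target squared gradient norm.

**Client availability.** MIFA (Gu et al., 2021) reuses cached updates. Under extra regularity, its nonconvex rate has leading order $\sqrt{(1+\bar\tau_{\max})/(NIT)}$. FedSUM (You & Pu, 2025) needs only smoothness and bounded variance. Its leading term is $\sqrt{(1+\tau_{\rm avg})L\Delta V/T}$, where $\tau_{\rm avg}$ is the time average of the largest staleness, and its $1/T$ term scales with the overall maximum staleness. Both works leave absent clients idle, so they operate in a more restrictive protocol than LOGIT's. Xiang et al. (2024; 2026) treat unknown, time-varying link and participation probabilities. Our rule of waiting until the stored information is good enough is related to Malenia SGD (Tyurin & Richtárik, 2023b) and Ringleader ASGD (Maranjyan & Richtárik, 2025). Those methods repeatedly wait for every worker, whereas ours tests only a mean age.

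**Compressed communication.** The closest rates come from compression, if $1/p$ is read as the time needed to deliver one vector. Client momentum, including double momentum, keeps compression out of the leading term (Fatkhullin et al., 2023). MARINA and DASHA give the noiseless factor $1+1/(p\sqrt N)$ (Gorbunov et al., 2021; Tyurin & Richtárik, 2023a).

For *identical* clients, noise and communication interact through a term $\sqrt{V/(p\varepsilon)}$ (Tyurin et al., 2024). This term is necessary up to logarithms for zero-respecting methods with sparsification (Tyurin, 2025). For *heterogeneous* clients, the best bound we know is that of M4 (Begunov & Tyurin, 2026). With a free downlink it reads

$$\frac{L\Delta}{\varepsilon}\Big(1+\frac V\varepsilon+\Big(\frac{V}{p^2\varepsilon}\Big)^{1/3}+\frac1{p\sqrt N}\Big).$$

This is a translation between models, since M4 also uses synchronized full uploads. Apart from start-up, our round complexity is

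$$\frac{L\Delta}{\varepsilon}\Big(1+\frac V\varepsilon+\sqrt{\frac{V}{p\varepsilon}}+\frac{\min\{\sqrt N,\,1+\sigma_3/\sqrt\varepsilon\}}{Np}\Big).$$

It is never larger in order. Even for $\sigma_3=\infty$, it is smaller by a factor $N^{1/6}$ when $V/\varepsilon=1/(Np)\ge1$. Our generator combines corrections in the spirit of SAGA (Defazio et al., 2014) and SARAH (Nguyen et al., 2017) on two time scales.

**Lower bounds.** We use the chain and radial map of Carmon et al. (2020), the smoothed progress indicator of Arjevani et al. (2023), and the alternating split of Arjevani & Shamir (2015). Hiding each direction weakly in all components is due to Peng et al. (2026). Their theorem counts exact component queries, so it does not apply to clients that query freely between uploads. We give a Gaussian version that handles such queries, sampling noise and bounded heterogeneity.

## 3 PROPOSED METHODOLOGY

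### 3.1 PRELIMINARIES

We minimize $f=\frac1N\sum_{n=1}^NF_n$, with $N\ge2$, starting from $\mathbf x_0$. In round $t=1,\dots,T$, the server broadcasts to all clients. Each client makes $I$ stochastic gradient calls and sends a message, which arrives if and only if $\mathbb I_n^t=1$. After round $T$, the server outputs $\hat{\mathbf x}$.

As in the analysis of LOGIT, the *pattern* $(\mathbb I_n^t)$ is independent of the samples, and $\mathbb I_n^1=1$. The pattern is also independent of the algorithm's random bits. Define

$$\tau_n^t=t-\max\{r\le t:\mathbb I_n^r=1\},\qquad \bar\tau=\frac1{NT}\sum_{n,t}\tau_n^t,\qquad \bar\tau_{\max}=\frac1N\sum_n\max_t\tau_n^t .$$

Our algorithms make all $I$ calls at the broadcast model $\mathbf x_t$. We write $g_n^t$ for their average.

### 3.2 CLOSED-FORM GRADIENT GENERATOR

Suppose uploads succeed independently with known probabilities $p_n^t\ge p_n>0$. Put

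$$\lambda_n=1/p_n,\qquad M_a=\Big(\frac1N\sum_n\lambda_n^a\Big)^{1/a},\qquad M_\infty=\max_n\lambda_n.$$

**Time scales.** Given $H\ge1$ and $W\in(0,\infty]$, set

$$h_n=H\max\{1,(\lambda_n/M_{1/3})^{1/3}\},\qquad \alpha_n=1/h_n,\qquad q_n=\min\{p_n,\alpha_n\},$$

$$\gamma_n=\max\{q_n,\min\{\alpha_n,1/W\}\},\qquad \beta_n=\sqrt{\alpha_n\gamma_n}.$$

Then $q_n\le\gamma_n\le\beta_n\le\alpha_n\le1$. The server *accepts* an arriving message with probability $q_n/p_n^t$, so acceptances are independent Bernoulli$(q_n)$ variables.

**Client summary.** Dropping the index $n$, a client updates

$$m^t=(1-\alpha)m^{t-1}+\alpha g^t,\qquad v^t=m^t-y^{t-1},\qquad y^t=y^{t-1}+\beta v^t,\tag{2}$$

and sends $(y^t,v^t)$.

**Gradient generation.** Let $\pi_a(u)=a(1-a)^u$ and $\ell_a(u)=\pi_a(u)/\pi_q(u)$. If the last accepted message is $u=u_n^t$ rounds old, the server generates

$$\tilde g^t=\ell_\gamma(u)\,y^{t-u}+\kappa(u)\,v^{t-u},\qquad \kappa(u)=\frac{\beta(1-\gamma)}{\gamma}\ell_\gamma(u)+\ell_\alpha(u).\tag{3}$$

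A single surrogate can be very inaccurate. However, its mean over $u$ lags by only $\mathcal O(h_n)$ rounds, and its fluctuation is orthogonal to those of the other clients. A small $\beta$ lets drift accumulate in $v$, while a large $\beta$ amplifies noise. The geometric mean balances these effects.

### 3.3 FL PROTOCOL

**Algorithm 1 (arbitrary pattern).** Choose integers $H$ and $B_0$, and use $B=\lfloor T/H\rfloor$ blocks of $H$ rounds. Let $\mathbf w_k$ be the model after $k$ updates, with $\mathbf w_0=\mathbf x_0$. Let $k(b)$ count the updates before block $b$, with $k(0)=0$.

1. Throughout block $b$, broadcast $\mathbf w_{k(b)}$.
2. In each round of block $b$, client $n$ sends the average of its gradients over block $b-1$. For $b=1$ it sends $g_n^1$, which we assign to block $0$.
3. At the end of block $b$, the latest received vector $c_n$ of client $n$ comes from some block $r_n(b)$. If $b>B_0$ and
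$$\frac1N\sum_n\big(k(b)-k(r_n(b))\big)\le2,\tag{4}$$
update $\mathbf w_{k+1}=\mathbf w_k-\frac1{8L}G_k$, where $k=k(b)$ and $G_k=\frac1N\sum_nc_n$.
4. If $K$ updates were made in total, output a uniformly random element of $\mathbf w_0,\dots,\mathbf w_{K-1}$.

**Algorithm 2 (independent uploads).** Let $R=\lfloor T/3\rfloor$.

1. For $R$ rounds, client $n$ averages its gradients at $\mathbf x_0$ into $g_n^0$.
2. For $R$ rounds, it sends $g_n^0$. If some $g_n^0$ never arrives, output $\mathbf x_0$.
3. Set $m_n^0=y_n^0=g_n^0$. The server stores $(g_n^0,0)$ with an independently drawn age $u_n^0\sim\pi_{q_n}$.
4. Number the next rounds $t=1,\dots,R$ and set $\mathbf x_1=\mathbf x_0$. Run (2) and (3), and update $\mathbf x_{t+1}=\mathbf x_t-\eta G^t$, where $G^t=\frac1N\sum_n\tilde g_n^t$.
5. Output a uniformly random element of $\mathbf x_1,\dots,\mathbf x_R$.

Both algorithms store $\mathcal O(1)$ vectors per client. An upload contains one vector in Algorithm 1 and at most two in Algorithm 2.

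## 4 CONVERGENCE ANALYSIS

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz, and $f(\mathbf x_0)-\inf f\le\Delta$.

**Assumption 2.** Each gradient call uses a fresh independent sample, is unbiased, and has variance at most $\sigma_1^2$.

**Assumption 3.** $\|\nabla F_n(\mathbf x)-\nabla f(\mathbf x)\|\le\sigma_3$ for all $n$ and $\mathbf x$. The value $\sigma_3=\infty$ is allowed.

These correspond to Assumptions 1, 2 and 4 of LOGIT. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We assume throughout that $T\ge8$ and $V\le L\Delta T$. If the second condition fails, $\mathbf x_0$ already meets our upper bounds, because $\|\nabla f(\mathbf x_0)\|^2\le2L\Delta$.

**Theorem 1.** *Let Assumptions 1–2 hold and fix any pattern. Put $H_0=\max\{1,\lfloor\frac18\sqrt{VT/(L\Delta)}\rfloor\}$.*

*(a) Let $\varphi$ be the fraction of clients with no successful upload in the rounds $(T/8,T/2]$. Then $\varphi\le32\bar\tau/T$, and Algorithm 1 with $H=H_0$ and $B_0=\lfloor B/2\rfloor$ satisfies*

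$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\lesssim\sqrt{\frac{L\Delta V}{T}}+\frac{L\Delta(1+\bar\tau)}{T}+V\varphi .$$

*(b) If $H=\max\{H_0,\lceil\bar\tau_{\max}\rceil\}\le T/8$ and $B_0=1$, then*

$$\frac1{BH}\sum_{t=1}^{BH}\mathbb E\|\nabla f(\mathbf x_t)\|^2\lesssim\sqrt{\frac{L\Delta V}{T}}+\frac{(L\Delta+V)(1+\bar\tau_{\max})}{T}.$$

Part (a) needs no knowledge of the pattern, and it extends to random patterns by taking expectations. Part (b) uses the same criterion and staleness measure as (1). Neither part has a floor or a heterogeneity term, and the leading term is that of full participation. The proof is in Appendix A.1.

**Theorem 2.** *(Independent uploads.) Let Assumptions 1–3 hold in the setting of Section 3.2, and let $\lfloor T/3\rfloor\ge M_\infty\ln(NT)$. With $H,W,\eta$ chosen as in Appendix A.2, Algorithm 2 satisfies*

$$\begin{aligned}\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\lesssim{}&\sqrt{\frac{L\Delta V}{T}}+\Big(\frac{L\Delta}{T}\Big)^{2/3}(VM_{1/3})^{1/3}+\frac{L\Delta}{T}\\&+\min\Big\{\frac{L\Delta M_2}{\sqrt N\,T},\ \Big(\frac{L\Delta\sigma_3M_\infty}{NT}\Big)^{2/3}+\frac{L\Delta M_\infty}{NT}\Big\}.\end{aligned}\tag{5}$$

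In the Bernoulli bound of LOGIT, the least reliable client determines a $T^{-1/2}$ term. In (5), no term of that order depends on availability. The proof is in Appendix A.2.

For an arbitrary randomized algorithm in the protocol of Section 3.1, let $\mathrm{Err}$ be the supremum of $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2$ over all dimensions and all instances satisfying Assumptions 1–3.

**Theorem 3.** *(Lower bounds.) Every algorithm satisfies the following.*

*(a) Let $0\le\tau\le T$ and $\sigma_3^2\ge L\Delta(1+\tau)/T$. If all clients upload together once every $\lfloor\tau\rfloor+1$ rounds, so that $\bar\tau\le\bar\tau_{\max}\le\tau$, then*

$$\mathrm{Err}\gtrsim\sqrt{L\Delta V/T}+L\Delta(1+\tau)/T.$$

*(b) Suppose $\Pr(\mathbb I_n^t=1)\le p$ for $t\ge2$, with $pT\ge1$ and $\sigma_3^2\ge\frac{L\Delta}T(1+\frac1{Np})$. Then*

$$\mathrm{Err}\gtrsim\sqrt{\frac{L\Delta V}{T}}+\Big(\frac{L\Delta}{T}\Big)^{2/3}\Big(\frac Vp\Big)^{1/3}+\frac{L\Delta}T+\min\Big\{\frac{L\Delta}{\sqrt N\,pT},\Big(\frac{L\Delta\sigma_3}{NpT}\Big)^{2/3}\Big\}.\tag{6}$$

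*(c) For independent uploads with $p_n^t=p_n$ for $t\ge2$, $\sigma_3=\infty$ and $T\ge M_\infty$, the right side of (5) is $\lesssim(1+\ln N)\,\mathrm{Err}$.*

The condition on $\sigma_3$ in (b) gives $L\Delta/(NpT)\le(L\Delta\sigma_3/(NpT))^{2/3}$. Hence (5) and (6) agree when $p_n^t=p$. This proves the rate in the abstract whenever

$$\lfloor T/3\rfloor\ge\frac{\ln(NT)}p\qquad\text{and}\qquad T\ge\max\Big\{8,\ \frac V{L\Delta},\ \frac{L\Delta}{\sigma_3^2}\Big(1+\frac1{Np}\Big)\Big\}.$$

Part (a) shows that the first two terms of Theorem 1(a) cannot be improved as functions of $\bar\tau$. The third term is zero if every client is heard once in $(T/8,T/2]$. The proof is in Appendix A.3.

## 5 CONCLUSION

When clients keep computing, lost uploads cause no error floor and do not affect the leading term of the rate. For equal upload probabilities, their exact cost is given by (6), and the linear generator (3) attains it. These guarantees concern new algorithms in LOGIT's protocol, and do not cover its trained network. Theorem 2 requires known probabilities, and all our upper bounds require a reliable broadcast. For unequal probabilities, the factor $\log N$ and the exact dependence on a finite $\sigma_3$ remain open.

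## A APPENDIX

For steps $\mathbf w_{k+1}=\mathbf w_k-\eta G_k$, smoothness and polarization give the standard inequality

$$\sum_k\|\nabla f(\mathbf w_k)\|^2\le\frac{2\Delta}\eta-(1-L\eta)\sum_k\|G_k\|^2+\sum_k\|G_k-\nabla f(\mathbf w_k)\|^2.\tag{7}$$

### A.1 PROOF OF THEOREM 1

In both parts $H\le T/8$. Once the pattern is fixed, the update times and all $r_n(b)$ are deterministic.

**Error of the updates.** Let $A_0=0$ and $A_k=\max_{1\le i\le k}\frac1i\sum_{j=k-i}^{k-1}\|G_j\|$. The one-sided discrete maximal inequality of Hardy & Littlewood (1930), valid for every nonnegative sequence, gives $\sum_kA_k^2\le4\sum_k\|G_k\|^2$.

At update $k$, let $a_n=k(b)-k(r_n(b))$. Then $c_n$ equals $\nabla F_n(\mathbf w_{k-a_n})$ plus sampling noise. With $\eta=1/(8L)$, condition (4) gives

$$\Big\|\frac1N\sum_n\nabla F_n(\mathbf w_{k-a_n})-\nabla f(\mathbf w_k)\Big\|\le\frac{L\eta}N\sum_na_nA_k\le\frac{A_k}4 .$$

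The noises of different clients are orthogonal in $L^2$. Their average therefore has second moment at most $V(1/H+\varphi_k)$, where $\varphi_k$ is the fraction of clients with $r_n(b)=0$. Substituting into (7), the terms in $\|G_k\|^2$ have total coefficient at most $\frac12-\frac78<0$. Thus

$$\sum_{k<K}\mathbb E\|\nabla f(\mathbf w_k)\|^2\le16L\Delta+2V\sum_{k<K}(1/H+\varphi_k).\tag{8}$$

**Part (a).** Let

$$s(b)=\frac1N\sum_n(b-r_n(b))=1+\frac1N\sum_n\lfloor\tau_n^{bH}/H\rfloor.$$

Every round $t$ of block $b$ satisfies $\tau_n^{bH}\le\tau_n^t+H$. Hence

$$\sum_bs(b)\le2B+T\bar\tau/H^2\le2B(1+\bar\tau/H).$$

Put $\Theta=8(1+\bar\tau/H)$, and call $b$ *good* if $b>B_0$ and $s(b)\le\Theta$. At least $B/4$ blocks are good. Let $k^*(b)$ be the number of good blocks before $b$, divided by $\Theta$.

We prove by induction that $k(b)\ge k^*(b)-1$. The step is immediate if $b$ is not good or if $k(b)\ge k^*(b)$. In the remaining case, every $r<b$ satisfies

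$$k(b)-k(r)\le k^*(b)-k^*(r)+1\le(b-r)/\Theta+1.$$

Averaging over $r=r_n(b)$ gives (4). An update occurs, which completes the induction.

Block $B_0+1$ always produces an update, since all ages are then zero. Therefore

$$K\ge\max\Big\{1,\frac B{4\Theta}-1\Big\}\ge\frac B{8\Theta}\ge\frac T{128(H+\bar\tau)}.$$

All updates occur after round $T/2$, and $H\le T/8$, so $\varphi_k\le\varphi$. Dividing (8) by $K$ and inserting $H=H_0$ proves the rate.

Finally, $(T/8,T/2]$ contains at least $T/4$ rounds. Each client counted by $\varphi$ thus has $\sum_t\tau_n^t\ge T^2/32$, which gives $\varphi\le32\bar\tau/T$.

**Part (b).** The left side of (4) is at most $s(b)\le1+\bar\tau_{\max}/H\le2$, so every block $b\ge2$ produces an update. If $r_n(b)=0$, then $\tau_n^{bH}\ge(b-1)H$. Hence $\sum_k\varphi_k\le\bar\tau_{\max}/H$. Add $2L\Delta$ to (8) for block 1 and divide by $B$. The result is $\mathcal O(L\Delta H/T+V/H+V\bar\tau_{\max}/T)$, which proves the claim. ∎

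### A.2 PROOF OF THEOREM 2

Step 2 of Algorithm 2 fails with probability at most $Ne^{-R/M_\infty}\le1/T$, which contributes at most $2L\Delta/T$. Its outcome is independent of the samples and of later uploads, so we condition on success.

For $t\le0$, set $\mathbf x_t=\mathbf x_0$, $g^t=m^t=y^t=g^0$ and $v^t=0$. The random initial age amounts to extending the independent acceptances to all $t\le0$. For a sequence $z$, define

$$\delta z^t=z^t-z^{t-1},\qquad(\mathcal S_az)^t=\sum_{u\ge0}\pi_a(u)z^{t-u},\qquad\|z\|_*^2=\sum_{t=1}^R\mathbb E\|z^t\|^2 .$$

The operator $\mathcal S_a$ is a contraction for $\|\cdot\|_*$ on sequences that vanish for $t\le0$. Moreover,

$$z-\mathcal S_az=\tfrac{1-a}a\,\mathcal S_a\delta z,\qquad m=\mathcal S_\alpha g,\qquad y=\mathcal S_\beta m,\qquad\delta y=\beta v.\tag{9}$$

Write $s^2=\sigma_1^2/I=NV$ and $X=L\|\delta\mathbf x\|_*\le L\eta\|G\|_*$. We use $\nabla f$ for the sequence $\nabla f(\mathbf x_t)$.

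**Step 1: the averaged generator.** By (9), averaging (3) with weights $\pi_q(u)$ gives

$$\hat g:=\mathcal S_\gamma y+\tfrac{1-\gamma}\gamma\mathcal S_\gamma\delta y+\mathcal S_\alpha v=y+\mathcal S_\alpha v .$$

Split $g^t=d^t+\xi^t$ with $d^t=\nabla F_n(\mathbf x_t)$. By linearity, each filtered sequence splits into a signal part (subscript $\rm s$) and a noise part (subscript $\rm e$).

The norms of $\delta d$, $\delta m_{\rm s}$ and $\delta y_{\rm s}$ are at most $X$. Hence $\|v_{\rm s}\|_*\le X/\beta$ and $\|\delta v_{\rm s}\|_*\le2X$. Since $y+v=m+\delta y$,

$$\hat g_{\rm s}-d=-(d-\mathcal S_\alpha d)+\delta y_{\rm s}-(v_{\rm s}-\mathcal S_\alpha v_{\rm s}).$$

By (9), $\|\hat g_{\rm s}-d\|_*\le3h_nX$.

For the noise, write $m_{\rm e}^t=\xi^0+\mu^t$. Here $\mu^t=0$ for $t\le0$, and otherwise

$$\mu^t=-\big(1-(1-\alpha)^t\big)\xi^0+\sum_{r=1}^t\pi_\alpha(t-r)\xi^r .$$

The $\xi^r$ are orthogonal and $\mathbb E\|\xi^0\|^2\le s^2/R$. Also $(1-(1-\alpha)^t)^2\le\alpha t$ and $\sum_u\pi_\alpha(u)^2\le\alpha$. Thus $\mathbb E\|\mu^t\|^2\le2\alpha s^2$ for $t\le R$. From $y_{\rm e}=\xi^0+\mathcal S_\beta\mu$ and $v_{\rm e}^t=\mu^t-(\mathcal S_\beta\mu)^{t-1}$ we get

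$$\mathbb E\|y_{\rm e}^t\|^2\lesssim s^2(\alpha+1/R),\qquad\mathbb E\|v_{\rm e}^t\|^2\lesssim\alpha s^2,\qquad\|v\|_*^2\lesssim X^2/\beta^2+R\alpha s^2.\tag{10}$$

The noise parts are deterministic linear combinations of the $\xi_n^r$, so they are orthogonal across clients. Since $\frac1N\sum_nh_n\le2H$ and $\alpha_n\le1/H$,

$$\Big\|\frac1N\sum_n\hat g_n-\nabla f\Big\|_*^2\lesssim H^2X^2+V+RV/H.\tag{11}$$

**Step 2: cancellation across clients.** The iterates depend on past acceptances, so the surrogates are not independent. The following lemma shows that their fluctuations are still orthogonal.

**Lemma 4.** *Fix $t$. For $r\le t$, let $\Phi_n^r$ be determined by the samples and by the acceptances before round $r$. Suppose $J_n=\sum_r\pi_{q_n}(t-r)\mathbb E\|\Phi_n^r\|^2<\infty$. Then the vectors*

$$E_n=\Phi_n^{t-u_n^t}-\sum_r\pi_{q_n}(t-r)\Phi_n^r$$

*are pairwise orthogonal in $L^2$, and $\mathbb E\|E_n\|^2\le4J_n$.*

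*Proof.* The event $\{u_n^t=t-r\}$ has probability $\pi_{q_n}(t-r)$. It depends only on the acceptances of client $n$ in rounds $r,\dots,t$, so it is independent of $\Phi_n^r$. The first term of $E_n$ therefore has second moment $J_n$. The second has second moment at most $J_n$ by Jensen's inequality.

Next, $E_n=\sum_r\chi_n^r\Phi_n^r$ in $L^2$, where $\chi_n^r=\mathbf 1\{u_n^t=t-r\}-\pi_{q_n}(t-r)$. For $n\ne n'$ and $r\le r'$, the variable $\chi_{n'}^{r'}$ is centered and independent of $(\chi_n^r,\Phi_n^r,\Phi_{n'}^{r'})$. The case $r>r'$ is symmetric, so all cross terms vanish. ∎

**Step 3: size of the fluctuations.** Write $\tilde g-\hat g=E_y+E_v$, according to the two summands of (3). Lemma 4 applies to each.

For $a\ge q$ we have $\ell_a\le a/q$, and hence $\pi_q\ell_a^2\le(a/q)\pi_a$. Since $\beta^2=\alpha\gamma$,

$$\sum_u\pi_q(u)\kappa(u)^2\le\frac{2\beta^2}{\gamma q}+\frac{2\alpha}q=\frac{4\alpha}q .$$

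By Lemma 4 and (10),

$$\|E_v\|_*^2\le\frac{16\alpha}q\|v\|_*^2\lesssim\frac{X^2}{q\gamma}+\frac{R\alpha^2s^2}q.\tag{12}$$

For $E_y$ there are two cases.

*Case $\gamma=q$.* Here $\ell_\gamma=1$, and

$$E_y^t=(y-\mathcal S_qy)^t-\sum_{r\le t}\mathbf 1\{\text{no acceptance in rounds }r,\dots,t\}\,\beta v^r .$$

Each indicator is independent of $v^r$ and has $L^2$ norm $(1-q)^{(t-r+1)/2}$. These norms sum to at most $2/q$. Minkowski's inequality, Young's convolution inequality and (9) give $\|E_y\|_*\le(3\beta/q)\|v\|_*$. As $\beta^2/q^2=\alpha/q$, the bound (12) also holds for $E_y$.

*Case $\gamma>q$.* Here $W<\infty$, $q=p_n$, $\gamma\le1/W$ and $\alpha>p_n\ge1/R$. Let $\psi^t=\mathbb E\|\nabla f(\mathbf x_t)\|^2$. Lemma 4, Assumption 3, Jensen's inequality and (10) give

$$\mathbb E\|E_y^t\|^2\le\frac{4\gamma}q\sum_u\pi_\gamma(u)\mathbb E\|y^{t-u}\|^2\lesssim\frac\gamma q\Big(\sigma_3^2+\alpha s^2+(\mathcal S_\gamma\mathcal S_\beta\mathcal S_\alpha\psi)^t\Big).$$

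The composite filter has mean lag at most $3/\gamma$, and $\psi^t\le2L\Delta$ for $t\le0$. The sum of its output over $1\le t\le R$ is thus at most $\|\nabla f\|_*^2+6L\Delta/\gamma$. Consequently,

$$\|E_y\|_*^2\lesssim\frac{\lambda_n}W\big(R\sigma_3^2+\|\nabla f\|_*^2\big)+\frac{R\alpha^2s^2}q+\lambda_nL\Delta.\tag{13}$$

**Step 4: summation and tuning.** Let $P=M_\infty/N$. Set $D^2=M_2^2/N$ if $W=\infty$, and $D^2=PW$ if $P\le W<\infty$. Then

$$\frac1N\sum_n\frac{\alpha_n^2}{q_n}\le\frac1H+\frac{M_{1/3}}{H^2},\qquad\frac1{N^2}\sum_n\frac1{q_n\gamma_n}\lesssim H^2+D^2.\tag{14}$$

The first bound follows from $1/q_n\le h_n+\lambda_n$ and $\lambda_n/h_n^2\le\lambda_n^{1/3}M_{1/3}^{2/3}/H^2$.

In the second sum, clients with $q_n=\alpha_n$ contribute at most $N^{-2}\sum_nh_n^2\le4H^2$. If $W=\infty$, the others contribute at most $M_2^2/N$. If $W<\infty$, then $1/\gamma_n\le h_n+W$, so they contribute at most $P(2H+W)\le H^2+2PW$.

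Combining Lemma 4 with (11)–(14), we obtain a universal $C_1\ge1$ such that

$$\begin{aligned}\|G-\nabla f\|_*^2\le C_1\Big[&(H^2+D^2)L^2\eta^2\|G\|_*^2+V+\frac{RV}H+\frac{RVM_{1/3}}{H^2}\\&+\mathbf 1_{W<\infty}\Big(\frac PW\big(R\sigma_3^2+\|\nabla f\|_*^2\big)+PL\Delta\Big)\Big].\end{aligned}$$

Take $\eta=1/(2\sqrt{C_1}L(H+D))$ and $W\ge2C_1P$. Then (7) absorbs the terms in $\|G\|_*^2$ and $\|\nabla f\|_*^2$. Since $P\le D$ when $W<\infty$,

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\lesssim\frac{L\Delta(H+D)}R+\frac VR+\frac VH+\frac{VM_{1/3}}{H^2}+\mathbf 1_{W<\infty}\frac{P^2\sigma_3^2}{D^2}.$$

Choose

$$H=1+\sqrt{\frac{VR}{L\Delta}}+\Big(\frac{VM_{1/3}R}{L\Delta}\Big)^{1/3},$$

and note that $V/R\lesssim\sqrt{L\Delta V/T}$. The choice $W=\infty$ gives the first entry of the minimum in (5). The second entry follows from

$$W=D^2/P,\qquad D=\sqrt{2C_1}\,P+\big(P^2\sigma_3^2R/(L\Delta)\big)^{1/3}.$$

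Using the better choice proves the theorem. ∎

### A.3 PROOF OF THEOREM 3

**The hard family.** Let $\mathbf x=(x^{(1)},\dots,x^{(K)})$ with $x^{(j)}\in\mathbb R^{d_0}$, and let $\mathbf x_0=0$. Write $\mathcal G$ for the Gaussian law $\mathcal N(0,\Sigma)$, where $\Sigma=(2/d_0)\mathrm{Id}$.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\Gamma(z)=\Psi(2z)^2$ and $\rho(x)=x/\sqrt{1+\|x\|^2}$. Given vectors $\theta_j$ and $Z_{n,j}$ with $\sum_nZ_{n,j}=0$, and a number $\nu\ge0$, define

$$z_0=1,\qquad z_j=\langle\theta_j,\rho(x^{(j)})\rangle,\qquad S_j=\sum_{i\ge j}\Gamma(z_i),\qquad Q_j=\Psi(z_{j-1})(1-\Psi(S_j)),$$

$$f(\mathbf x)=\frac{\|\mathbf x\|^2}2-\sum_{j=1}^K\Psi(z_{j-1})(z_j+2),$$

$$F_n(\mathbf x;\xi)=f(\mathbf x)-\sum_{j=1}^KQ_j\,\langle Z_{n,j}+\nu\xi_j,\rho(x^{(j)})\rangle .$$

A call returns $\nabla F_n(\mathbf x;\xi)$ with fresh independent $\xi_j\sim\mathcal G$. The losses $F_n=F_n(\cdot\,;0)$ average to $f$. For a parameter $a\ge0$, call the instance *regular* if $1\le\|\theta_j\|\le2$ and $\|Z_{n,j}\|\le2a$ for all $n,j$.

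**Lemma 5.** *There are universal $C,c>0$ with the following property. A regular instance has $C(1+a)$-smooth losses, initial gap at most $4K$, variance at most $C\nu^2$, and $\|\nabla F_n-\nabla f\|\le Ca$. Moreover, $\|\nabla f(\mathbf x)\|\ge c$ whenever $z_K\le\frac12$.*

*Proof.* The map $\rho$ and its first two derivatives are bounded independently of $d_0$. Each summand of $f$ involves at most two adjacent blocks, so $\|\nabla^2f\|\le C$. Also $f(0)\le0$ and $f\ge-4K$.

The closed support of $Q_j$ lies in $\{z_{j-1}\ge\frac14,\ S_j\le\frac12\}$. These sets are disjoint, because $z_{j-1}\ge\frac14$ forces $S_i\ge1$ for $1\le i<j$. On the support of $Q_j$, the inequality $\Gamma'^2\le C\Gamma$ gives $\|\nabla S_j\|\le C$. The Hessian of $S_j$ is block diagonal and bounded. Hence $Q_j$ has bounded first and second derivatives, and at most one $j$ contributes at any point. The bounds on smoothness, variance and heterogeneity follow.

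For the last claim, take the first $j\ge1$ with $z_j\le\frac12$. Write $x=x^{(j)}$, $\theta=\theta_j$ and $r=\sqrt{1+\|x\|^2}$. Block $j$ of $\nabla f$ equals

$$x-\frac br\big(\theta-z_j\rho(x)\big),\qquad b=1+\Psi'(z_j)(z_{j+1}+2)\in[1,C],$$

with $b=1$ if $j=K$. If this vector vanishes, then $x=s\theta/\|\theta\|$ for a scalar $s$ with $s(1+s^2)^{3/2}=b\|\theta\|\ge1$. But $z_j\le\frac12$ forces $s\le1/\sqrt3$, so $s(1+s^2)^{3/2}\le\frac89$, a contradiction.

The norm of this vector is continuous in $(x,\theta,b)$ and is at least $\|x\|-C$. By rotation we may take $x,\theta\in\mathbb R^2$. Compactness then gives a universal positive lower bound. ∎

**Hiding the directions.** Draw the $\theta_j\sim\mathcal G$ independently. Cut the rounds into consecutive *stages* that depend only on the pattern, and add a final stage containing only the output.

A stage has *width at most $m$* if, for each $n$, the set consisting of $n$ and the clients that upload in the stage before its last round has at most $m$ elements. We use three settings.

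- **(A)** There are at most $K$ stages, each of length at most $h$ and width at most $m$. Take $Z=0$, $a=0$ and $\nu^2=200mhI$.
- **(B)** There are at most $K$ stages, each of width at most $m\le N/2$. Take $\nu=0$, $a=20\sqrt m$ and $Z_{n,j}=a(Y_{n,j}-\frac1N\sum_{n'}Y_{n',j})$, with independent $Y_{n,j}\sim\mathcal G$.
- **(C)** $N=2$, there are at most $K/2$ stages, and client 1 uploads only in last rounds of stages. Take $\nu=0$, $a=1$ and $Z_{1,j}=-Z_{2,j}=(-1)^{j+1}\theta_j$.

**Lemma 6.** *Fix one setting and its parameters. If its stage condition holds with probability at least $\frac12$, then*

$$\mathrm{Err}\gtrsim\min\Big\{\frac{L\Delta}{(1+a)K},\ \frac{\sigma_1^2}{\nu^2},\ \frac{\sigma_3^2}{a^2}\Big\},\tag{15}$$

*where entries with zero denominator are omitted.*

*Proof.* Fix a pattern satisfying the condition, and fix the algorithm's random bits. Draw the samples of all calls in advance. The *data of index $j$* are $\theta_j$, all $Z_{n,j}$, and the $\xi_j$ of all calls. Data of different indices are independent.

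Call $\mathbf x$ *$j$-blind* if $z_i<\frac18$ for all $i\ge j$. Near such a point,

$$F_n(\mathbf x;\xi)=U_{n,j}(\mathbf x;\xi)-\Psi(z_{j-1})\,\langle\theta_j+Z_{n,j}+\nu\xi_j,\rho(x^{(j)})\rangle,$$

where $U_{n,j}$ involves only data of index below $j$. This expression results from replacing $\Gamma(z_i)$ and $\Psi(z_i)$ by zero for $i\ge j$. The *level-$j$ oracle* returns its gradient at every $\mathbf x$, blind or not.

*Settings (A) and (B).* Consider the run in which stage $j$ uses the level-$j$ oracle. If every query of every stage $j$ is $j$-blind, this run coincides with the true one.

A query in stage $j$ is a function of data of lower index and of a list $O$. This list contains the vectors $\theta_j+Z_{n,j}+\nu\xi_j$ for all calls made in that stage by a fixed set of $m'\le m$ clients. For $i>j$, the query is independent of $\theta_i$, so $\mathbb Ez_i^2\le2/d_0$.

For $i=j$, the entries of $O$ are exchangeable and jointly Gaussian with $\theta_j$, so their mean is sufficient for $\theta_j$. This mean equals $\theta_j$ plus independent noise of covariance $\omega\Sigma$, where

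$$\omega\ge\frac{\nu^2}{mhI}=200\ \text{ in (A)},\qquad\omega=a^2\Big(\frac1{m'}-\frac1N\Big)\ge200\ \text{ in (B)}.$$

Thus $\hat\theta=\mathbb E[\theta_j\mid O]$ is a centered Gaussian with covariance at most $\Sigma/201$. It satisfies $\|\hat\theta\|\le0.11$ with probability tending to one as $d_0\to\infty$. The residual $\theta_j-\hat\theta$ is independent of the query and has covariance at most $\Sigma$. Hence $\Pr(z_j\ge\frac18)\to0$.

The output depends only on data of index below $K$. A union bound over at most $(NIT+1)K$ events shows that $z_K(\hat{\mathbf x})<\frac18$ in the true run with probability tending to one. The convergence is uniform over algorithms.

*Setting (C).* In stage $i$, answer client 2 at level $2i-1$ and client 1 at level $2i$. In both cases the vector $\theta_j+Z_{n,j}$ at that level is zero. By induction, during stage $i$ the server and client 2 depend only on data of index at most $2i-2$. Client 1 depends only on data of index at most $2i-1$. Each query is therefore independent of the directions to which it must be blind, and the same union bound applies.

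*Scaling.* In all three settings, the instance is regular with probability tending to one. Replace $F_n(\mathbf x;\xi)$ by

$$\frac\varepsilon\Lambda F_n\Big(\frac{\Lambda\mathbf x}{\sqrt\varepsilon};\xi\Big),\qquad\Lambda=\frac L{C(1+a)},$$

where $\varepsilon$ is a small universal multiple of the right side of (15). By Lemma 5, regular instances now satisfy Assumptions 1–3.

For large $d_0$, with probability at least $\frac14$ the instance is regular and $\|\nabla f(\hat{\mathbf x})\|^2\ge c^2\varepsilon$. Averaging over $(\theta,Z)$ yields a fixed regular instance with expected error at least $c^2\varepsilon/4$. ∎

**The leading term.** Let $h_*=\sqrt{VT/(L\Delta)}\le T$. If $h_*\ge1$, use (A) with $m=N$, stages of length $h=\lceil h_*\rceil$, and $K=\lceil T/h\rceil+1$. For every pattern, Lemma 6 gives

$$\mathrm{Err}\gtrsim\min\{L\Delta h/T,\ V/h\}\gtrsim\sqrt{L\Delta V/T}.$$

If $h_*<1$, this term is below $L\Delta/T$, which is covered in each part below.

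**Part (a).** End a stage at each round with uploads. Setting (B) with $m=1$ and $K\lesssim T/(1+\tau)$ gives $\mathrm{Err}\gtrsim L\Delta(1+\tau)/T$.

**Part (b).** End a stage as soon as it has $h$ rounds or contains at least $m$ uploads. Its width is then at most $m$. By Markov's inequality, with probability at least $\frac12$ there are at most $2NpT$ uploads after round 1. In that case the number of stages is at most

$$\min\{T+1,\ T/h+2NpT/m+3\}.$$

We apply Lemma 6 three times.

First, use (B) with $m=1$ and $h=\infty$. Then $K\lesssim T\min\{1,Np\}$, and the condition on $\sigma_3$ gives

$$\mathrm{Err}\gtrsim\frac{L\Delta}T\Big(1+\frac1{Np}\Big).\tag{16}$$

Second, put $h_*=(VT/(pL\Delta))^{1/3}\le T$, so that the second term of (6) equals $L\Delta h_*/T$. If $h_*\le\max\{1,1/(Np)\}$, this term is covered by (16). Otherwise use (A) with $h=\lceil h_*\rceil$ and $m=\lceil Nph\rceil\le2Nph$. Then $K\lesssim T/h$, and

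$$\mathrm{Err}\gtrsim\min\Big\{\frac{L\Delta h}T,\ \frac V{ph^2}\Big\}\gtrsim\frac{L\Delta h_*}T .$$

Third, put $m_*=(\sigma_3^2NpT/(L\Delta))^{2/3}\ge1$. Use (B) with $h=\infty$ and $m=\lfloor\min\{m_*,N/2\}\rfloor$. Since $m\le NpT$, we have $K\lesssim NpT/m$. Therefore

$$\mathrm{Err}\gtrsim\min\Big\{\frac{L\Delta\sqrt m}{NpT},\ \frac{\sigma_3^2}m\Big\}=\frac{L\Delta\sqrt m}{NpT}.$$

Up to a constant, this is the last term of (6).

**Part (c).** Order the clients so that $\lambda_1\ge\dots\ge\lambda_N$. Part (b) with $p=1$ gives the terms $\sqrt{L\Delta V/T}$ and $L\Delta/T$.

For $k\ge2$, give all clients beyond the first $k$ the zero loss and a noiseless oracle. The server can simulate these clients. The objective is $k/N$ times the average of the first $k$ losses.

Apply (b) to these $k$ clients, with $p=1/\lambda_k$ and gap $N\Delta/k$. Their variance parameter is $NV/k$, so the standing condition on $V$ is preserved. Multiplying the resulting bound by $(k/N)^2$ gives

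$$\mathrm{Err}\gtrsim\frac kN\Big(\frac{L\Delta}T\Big)^{2/3}(V\lambda_k)^{1/3}+\frac{L\Delta\sqrt k\,\lambda_k}{NT}.\tag{17}$$

For $k=1$, make the same reduction to clients 1 and 2, and use (C) with $K\lesssim T/\lambda_1$. The stage condition holds with probability at least $\frac12$ by Markov's inequality. This gives the second term of (17). The first term equals

$$N^{-2/3}\Big(\frac{L\Delta V}T\Big)^{1/3}\Big(\frac{L\Delta\lambda_1}{NT}\Big)^{1/3}\le\max\Big\{\sqrt{\frac{L\Delta V}T},\ \frac{L\Delta\lambda_1}{NT}\Big\}.$$

Hence (17) holds for all $k\ge1$. Finally, $\sum_{k\le N}1/k\le1+\ln N$ implies

$$M_{1/3}^{1/3}\le(1+\ln N)\max_k\frac kN\lambda_k^{1/3},\qquad\frac{M_2}{\sqrt N}\le\sqrt{1+\ln N}\,\max_k\frac{\sqrt k\,\lambda_k}N .$$

Together with (17), these inequalities bound the remaining terms of (5) by $\mathcal O(1+\ln N)\,\mathrm{Err}$. ∎
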